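# The Price of an Unknown Invariant Prior: Sharp δ-Divergence Regret for Multinomial Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule which estimates a distribution on $k$ points by a positive measure, from $n$ independent observations, can be judged by the prior average of its $\delta$-divergence from the truth. The optimal rule depends on the prior. We ask how much is lost when the prior is only known to be invariant under relabelling of the points.

For each $\delta\in[0,1]$, all $k\ge2$ and all $n\ge n_0(\delta)$, we determine the minimax loss up to factors depending only on $\delta$. The main results are: (1) for the cross entropy, $\delta=1$, its order is $\min\{k/n,\,n^{-2/3}\}$, which closes the logarithmic gap in competitive distribution estimation; (2) for $\delta<1$ there is a further term
$$\min\{1,k/n\}^{1-\gamma}\,\min\{1,k/(n\log n)\}^{\gamma},\qquad \gamma=\min\{1,2\delta\},$$
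whose form changes at the self-dual value $\delta=1/2$.

Invariance can therefore replace the prior asymptotically exactly when $k=o(n)$ for $\delta=0$, when $k=o(n\log n)$ for $0<\delta<1$, and always for $\delta=1$. Among differentiable $f$-divergences, only multiples of the cross entropy have the last property.

# 1 Introduction

Let data $z^n=[z_1,\dots,z_n]$ be drawn independently from a distribution $p$ on $Z=\{1,\dots,k\}$. A learning rule $\tau$ maps the data to a positive measure on $Z$. Zhu and Rohwer [ZR95] measure its generalisation by
$$E_\delta(\tau;\Pi):=\int \Pi(dp)\sum_{z^n}P(z^n|p)\,D_\delta(p,\tau(z^n)),\tag{1.1}$$
where $\Pi$ is a prior and $D_\delta$ is the information divergence. They show that the best estimate is the $\delta$-average of the posterior. They also conclude that rules cannot be meaningfully evaluated until a prior, a divergence and a model have been named.

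Of these three, the prior is the one a user is least able to supply. The same theory offers a substitute, namely invariance with respect to representation. On a finite sample space a change of representation is a permutation of the symbols, so it is natural to suppose that the prior is unchanged by permutations. This still allows a very large class. It contains the symmetric Dirichlet priors, and also the priors which specify every probability exactly and leave only the labels unknown.

Can one rule be nearly optimal for all these priors at once? We answer this by finding the order of the smallest possible excess error, called the regret. The answer depends sharply on $\delta$, although all the $\delta$-divergences agree to second order.

For $\delta=1$ this is the problem of competitive distribution estimation posed by Orlitsky and Suresh [OS15]. Up to logarithmic factors, they bounded the regret above by $\min\{k/n,n^{-1/2}\}$ and below by $\min\{k/n,n^{-2/3}\}$. Han, Niles-Weed, Shen and Wu [HNSW25] matched the lower bound up to logarithmic factors, under Poisson sampling, by nonparametric maximum likelihood. We remove the logarithmic factors, with a fixed sample size. For $\ell_1$ loss on an unspecified alphabet, Valiant and Valiant [VV16] gave a rule with vanishing regret. We know of no earlier determination of the regret for $\delta<1$.

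The reason for the dependence on $\delta$ is simple. The ideal estimate of an unseen symbol is governed by the sum of $p_i^\delta$ over all unseen symbols. For $\delta=1$ this is the missing mass, which is revealed by the symbols seen once [Goo53]. For $\delta<1$ it is sensitive to probabilities of order $1/(n\log n)$, which the data cannot resolve. That resolution limit, and its analysis by approximation and moment matching, are known from the estimation of functionals [LNS99, VV11, JVHW15, WY16, OSW16].

# 2 Divergences and Counts — Basic Concepts

We write $L:=\log n$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\delta$. Except in §8, $n$ exceeds a threshold depending only on $\delta$.

The divergence is $D_\delta(p,q)=\sum_i d_\delta(p_i,q_i)$, where
$$d_\delta(a,b):=\frac{\delta a+(1-\delta)b-a^\delta b^{1-\delta}}{\delta(1-\delta)},\qquad d_1(a,b)=d_0(b,a):=b-a+a\log\frac ab .$$
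Put $\Delta(a,b):=(\sqrt a-\sqrt b)^2$. By homogeneity, the following are elementary inequalities in the single variable $a/b$:
$$d_\delta\asymp\Delta\quad(0<\delta<1),\qquad \Delta\le d_1\le\frac{(a-b)^2}{b},\qquad d_1\lesssim\Big(1+\log_+\frac ab\Big)\Delta .\tag{2.1}$$
The function $\Delta$ is convex in each argument. It is at most $|a-b|$ and at most $(a-b)^2/\max\{a,b\}$, and $\Delta(a,b)\le2\Delta(a,c)+2\Delta(c,b)$.

We use the scalar form of [ZR95, Theorem 6.2], which follows by expanding both sides.

**Theorem 2.1 (Projected Average Theorem)** *Let $\theta\ge0$ be a bounded random variable. Let $t:=(\mathbb E\theta^\delta)^{1/\delta}$, or $t:=\exp\mathbb E\log\theta$ if $\delta=0$. Then for all $q\ge0$,*
$$\mathbb E\,d_\delta(\theta,q)=\mathbb E\,d_\delta(\theta,t)+d_\delta(t,q),\qquad (1-\delta)\,\mathbb E\,d_\delta(\theta,t)=\mathbb E\theta-t .\tag{2.2}$$

Let $\theta_i:=np_i$. Let $N_i$ be the number of occurrences of symbol $i$, and let $\Phi_x:=\#\{i:N_i=x\}$. Write $P_a(x):=e^{-a}a^x/x!$, so that $\max_xP_a(x)\lesssim a^{-1/2}$. The symbol $\mathbb E^\circ$ denotes expectation when the counts are instead independent, with laws $P_{\theta_i}$.

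Under either law, Chernoff's bound and $\Delta\le d_1$ give
$$\Pr\big(|\sqrt{N_i}-\sqrt{\theta_i}|\ge u\big)\le2e^{-u^2}.\tag{2.3}$$
Let $\mathcal G$ be the event that $|\sqrt{N_i}-\sqrt{\theta_i}|\le L$ for all $i$. At most $n$ symbols have $\theta_i\ge1$, and the others satisfy $\Pr(N_i\ge y)\le\theta_i/y!$ for integers $y\ge1$. Hence $\Pr(\mathcal G^c)$ decays faster than every power of $n$, uniformly in $k$. Each quantity that we discard on $\mathcal G^c$ is bounded by a fixed power of $n$.

Call a symbol *light* if $\theta_i\le n/8$. Sort the light symbols by $\theta_i$ and deal them alternately into groups $G_1$ and $G_2$. Pairing consecutive symbols shows that, for any function $\varphi$,
$$\Big|\sum_{i\in G_1}\varphi(\theta_i)-\sum_{i\in G_2}\varphi(\theta_i)\Big|\le\sup|\varphi|+(\text{total variation of }\varphi).\tag{2.4}$$

**Lemma 2.2 (Poisson comparison)** *Let $S$ consist of one group and at most one further light symbol. Then $\mathbb EF\lesssim\mathbb E^\circ F$ for every nonnegative function $F$ of $(N_i)_{i\in S}$. Consequently, for any functions $\varphi_i$,*
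$$\mathbb E\Big(\sum_{i\ \mathrm{light}}\big(\varphi_i(N_i)-\mathbb E^\circ\varphi_i(N_i)\big)\Big)^2\lesssim\sum_{i\ \mathrm{light}}\mathbb E^\circ\varphi_i(N_i)^2 .\tag{2.5}$$

***Proof:*** We have $\theta_S:=\sum_{i\in S}\theta_i\le n/2+n/16+n/8\le3n/4$. The multinomial law is the Poisson law conditioned on the total being $n$. The ratio of the two laws of $(N_i)_{i\in S}$ is therefore $P_{n-\theta_S}(n-\sum_SN_i)/P_n(n)\lesssim1$. For (2.5), treat the two groups separately. □

# 3 Invariant Priors and Regret

**Definition 3.1 (Regret)** A prior is *invariant* if it is unchanged by all permutations of $Z$. The minimax regret is
$$R_\delta(k,n):=\inf_\tau\ \sup_{\Pi\ \mathrm{invariant}}\Big[E_\delta(\tau;\Pi)-\inf_{\tau'}E_\delta(\tau';\Pi)\Big],\tag{3.1}$$
where rules take values in $[0,\infty)^k$.

For $\delta=1$ normalising an estimate never increases its error, so the same value results if estimates are required to be probability distributions.

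**Theorem 3.2 (Price of the prior)** *Let $\delta\in[0,1]$ and $\gamma:=\min\{1,2\delta\}$. For all $k\ge2$ and $n\ge n_0(\delta)$,*
$$R_\delta(k,n)\asymp\min\Big\{\frac kn,\,n^{-2/3}\Big\}+\mathbf 1_{\delta<1}\,\min\Big\{1,\frac kn\Big\}^{1-\gamma}\min\Big\{1,\frac k{n\log n}\Big\}^{\gamma},\tag{3.2}$$
*with constants depending only on $\delta$.*

The upper bound is proved in §§3–6, with explicit rules, and the lower bound in §7.

The *orbit prior* of a distribution is the law of a uniformly random relabelling of it. Every invariant prior is a mixture of orbit priors, and the bracket in (3.1) is convex in $\Pi$. It therefore suffices to consider orbit priors. From now on $\theta$ is a random rearrangement of a fixed vector, and the groups $G_1,G_2$ are carried along by the rearrangement.

We write $q_i$ for $n$ times the estimate, and $t_i$ for the $\delta$-average of $\theta_i$ given the counts $N$. By Theorem 2.1,
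$$n\times\text{regret}=\mathbb E\sum_id_\delta(t_i,q_i).\tag{3.3}$$

Our rules give a common value $q(x)$ to all symbols with count $x$. Let $\delta>0$ and $T_x:=\sum_{i:N_i=x}\theta_i^\delta$. The posterior is symmetric in symbols with equal counts, so $t_i^\delta=\mathbb E[T_x/\Phi_x\,|\,N]$ when $N_i=x$. Applying (2.2) to $(T_x/\Phi_x)^{1/\delta}$ gives
$$\sum_{i:N_i=x}d_\delta(t_i,q(x))\le\mathbb E\Big[\Phi_x\,d_\delta\big((T_x/\Phi_x)^{1/\delta},q(x)\big)\,\Big|\,N\Big].\tag{3.4}$$
Classes with $\Phi_x=0$ are always omitted.

**Lemma 3.3** *We have $R_\delta\lesssim k/n$ for all $\delta$, and $R_\delta\le1/(1-\delta)$ for $\delta<1$.*

***Proof:*** The regret is at most the error itself. For $\delta>0$ take $q_i=N_i+1$. Since $\mathbb E[\theta_i/(N_i+1)]\le1$ for a binomial count, Jensen's inequality gives $\mathbb E\,d_1(\theta_i,q_i)\le1$. Also $d_\delta\lesssim d_1$ by (2.1). For $\delta=0$ take $q_i=N_i$ and use $d_0(\theta_i,N_i)\le(N_i-\theta_i)^2/\theta_i$. For the second claim take $q=0$. □

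This proves the upper bound in (3.2) when $\delta=0$, when $k\le n^{1/3}$, and when $\delta<1$ and $k\ge nL$.

# 4 Information Carried by the Other Symbols

Under an orbit prior the counts of the other symbols are informative about $\theta_i$, since no entry of the vector can be used twice. We need to show that the effect is small. Comparisons of this kind are studied in [GR09, HN24, HNSW25]. The use of the chain rule below is in the spirit of entropy proofs of de Finetti's theorem [GK21].

**Lemma 4.1** *Let $\theta_1,\dots,\theta_m$ be a uniformly random arrangement of $m$ given numbers in $[b,b+\ell]$, where $b,\ell>0$. Given $\theta$, let the $N_i$ be independent with laws $P_{\theta_i}$. Then*
$$\sum_{i=1}^m\mathbb E\big(\mathbb E[\theta_i|N]-\mathbb E[\theta_i|N_i]\big)^2\le\ell^2\Big(1+\frac{\ell}{\sqrt b}\Big)(1+\log m).\tag{4.1}$$

***Proof:*** Given $\theta$, draw Bernoulli variables $Y_i$ with means $(\theta_i-b)/\ell$, independently of each other and of $N$. Put $W_i:=(N_i,Y_i)$, and let $H$ denote entropy. By Pinsker's inequality the left side of (4.1) is at most $\ell^2/2$ times
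$$\sum_i\big(H(Y_i|N_i)-H(Y_i|N)\big)\le\sum_iH(Y_i|N_i)-H(Y|N)\le\sum_iH(W_i)-H(W).$$
Both steps use subadditivity of entropy. By the chain rule and data processing, the last expression is at most $\sum_rI(W_r;\theta_{r+1},\dots,\theta_m)$.

Let $Q_a$ be the law of $W_i$ given $\theta_i=a$, and let $\bar Q$ be its unconditional law. Given $\theta_{r+1},\dots,\theta_m$, the law of $W_r$ is $r^{-1}\sum_{j\le r}Q_{\theta_j}$. This is a mean of $r$ draws without replacement. Its variance at a point $w$ is thus at most $r^{-1}\bar Q(w)\sup_aQ_a(w)$. Bounding relative entropy by $\chi^2$ gives
$$I(W_r;\theta_{r+1},\dots,\theta_m)\le\frac1r\sum_w\sup_aQ_a(w)\le\frac2r\sum_x\sup_aP_a(x)\le\frac2r\Big(1+\frac{\ell}{\sqrt b}\Big).$$
The last step integrates $\sum_x|\partial_aP_a(x)|\le a^{-1/2}$ over $[b,b+\ell]$. Summing over $r$ completes the proof. □

# 5 Prior-Free Estimators for the Cross Entropy

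In this section $\delta=1$. The rule is a smoothed form of the estimator of Good and Robbins [Goo53, Rob56]. Related smoothings appear in [BG09, AJOS13].

Let $x_0\in[L^4,2L^4)$ and $x_1\in(n^{2/3}/2,n^{2/3}]$ be powers of two. Put
$$q(x):=\frac{(x+1)\Phi_{x+1}+1}{\Phi_x}\quad(x<x_0),\qquad q(x):=x\quad(x\ge x_1).$$
Divide the remaining counts into dyadic blocks $[X,2X)$. For each block set
$$s:=\sqrt X,\qquad\rho:=n^{1/3}/s\ge1,\qquad B:=2+2\log\rho,\qquad w:=\lceil s\rho^{-1/6}\rceil .$$
Then
$$B\lesssim L=o(s),\qquad w\le2s,\qquad Bw\lesssim s,\qquad n/X=s\rho^3,\qquad e^{-B^2/4}\le\rho^{-3}.\tag{5.1}$$

Choose kernels $K,K'$ supported on $\{0,\dots,w\}$, with $|K|\lesssim w^{-1}$ and $|K'|\lesssim w^{-2}$, such that
$$\sum_yK(y)Q(y)=Q(0),\qquad\sum_yK'(y)Q(y)=Q(1)-Q(0)$$
for all polynomials $Q$ of degree at most $18$.

Such kernels exist. For $w\le18$ take $K=\mathbf 1_{\{0\}}$ and $K'=\mathbf 1_{\{1\}}-\mathbf 1_{\{0\}}$. For $w\ge19$, the forms $w^{-1}\sum_{y=0}^wQ(y/w)^2$ are positive definite on these polynomials and converge to $\int_0^1Q^2$, so they are uniformly equivalent. The functionals $Q(0)$ and $w(Q(1/w)-Q(0))$ are therefore represented by uniformly bounded polynomials $Q_0,Q_1$. Take $K(y)=Q_0(y/w)/w$ and $K'(y)=Q_1(y/w)/w^2$.

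For $x\in[X,2X)$ put $K_0:=K$ and $K_1:=((x+1)K'+K)/s$, so that $|K_j|\lesssim s/w^2$ for $j=0,1$. Define
$$\hat u_j(x):=\sum_yK_j(y)\Phi_{x+y},\qquad q(x):=x+s\cdot\mathrm{clip}_{[-6B,6B]}\big(\hat u_1(x)/\hat u_0(x)\big),$$
where the ratio is read as $0$ if $\hat u_0(x)\le0$.

**Theorem 5.1** *For every $k$ and every orbit prior, this rule satisfies $\mathbb E\sum_id_1(t_i,q_i)\lesssim n^{1/3}$.*

***Proof:*** *Small counts.* Let $x<x_0$ and $\hat T_x:=(x+1)\Phi_{x+1}+1$. Since $T_x\le n$ and $\hat T_x\ge1$, (3.4) and (2.1) bound the contribution of count $x$ by a constant times $L\,\mathbb E\Delta(T_x,\hat T_x)$.

On $\mathcal G$ only symbols with $\theta_i\le2x_0$ enter $T_x$ and $\hat T_x$, so restrict both sums to these. Then $T_x$ and $\hat T_x-1$ have the same Poisson mean $\mu=\sum\theta_iP_{\theta_i}(x)$. By (2.5), each has mean square distance $\lesssim x_0\mu$ from $\mu$. Comparing both $T_x$ and $\hat T_x$ with $\mu+1$ gives $\mathbb E\Delta(T_x,\hat T_x)\lesssim x_0$. The total is $\lesssim Lx_0^2\lesssim n^{1/3}$.

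*Large counts.* By convexity, $d_1(t_i,N_i)\le\mathbb E[d_1(\theta_i,N_i)|N]$. On $\mathcal G$, a symbol with $N_i\ge x_1$ has $\theta_i\ge x_1/2$ and $d_1(\theta_i,N_i)\lesssim\Delta(\theta_i,N_i)$. There are $\lesssim n^{1/3}$ symbols with $\theta_i\ge x_1/2$, and each contributes $O(1)$ by (2.3).

*A dyadic block.* We shall show that each block contributes
$$\lesssim s\rho^{1/2}B^4=n^{1/3}\rho^{-1/2}(2+2\log\rho)^4.\tag{5.2}$$
The values of $\rho$ form a geometric progression in $[1,\infty)$, so this will finish the proof.

Let $\mathcal M:=\{i:X/2\le\theta_i\le4X\}$. These symbols are light, and $|\mathcal M|\lesssim s\rho^3$. Divide the block into $O(s)$ windows $J_l:=\{x\in[X,2X):l\le\sqrt x<l+1\}$, with $l$ an integer. Put
$$I_l:=\{a:|\sqrt a-l|\le B+1\},\qquad A_{l,g}:=\{i\in G_g:\theta_i\in I_l\}\subseteq\mathcal M .$$
Let $x\in J_l$. If $a\in I_l$ then $|a-x|\le6Bs$. If $a\notin I_l$ then $|\sqrt a-\sqrt x|>B$.

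For a set $S$ of symbols define
$$u_j^S(x):=\sum_{i\in S}\Big(\frac{\theta_i-x}{s}\Big)^jP_{\theta_i}(x),\qquad t^S(x):=x+s\,\frac{u_1^S(x)}{u_0^S(x)} .$$

**Step 1: localisation.** For window $l$, reveal the sets $A_{l,1},A_{l,2}$ and the values $\theta_i$ outside them. Let $t_i'$ be the posterior mean of $\theta_i$ given this information and $N$. Since $q(x)\ge X/2$, (2.1) and Jensen's inequality give
$$\mathbb E\sum_{i:N_i\in J_l}d_1(t_i,q_i)\le\frac2X\,\mathbb E\sum_{i:N_i\in J_l}(t_i'-q_i)^2 .\tag{5.3}$$

Suppose $N_i\in J_l$ and $\theta_i\notin I_l$. Then $t_i'=\theta_i$ and $\Delta(\theta_i,N_i)>B^2$. On $\mathcal G$ we also have $i\in\mathcal M$ and $(\theta_i-q_i)^2/X\lesssim\Delta(\theta_i,N_i)$. By (2.3), such terms contribute $\lesssim|\mathcal M|e^{-B^2/2}\lesssim s$ over all windows together.

Now let $i\in A=A_{l,g}$. The likelihood is proportional to $\prod_j\theta_j^{N_j}$, so $t_i'$ is the same function of $(N_j)_{j\in A}$ as the posterior mean in Lemma 4.1. In that lemma $\mathbb E[\theta_i|N_i]=t^A(N_i)$. As $I_l$ has length $\lesssim Bs$, Lemmas 2.2 and 4.1 give
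$$\frac1X\,\mathbb E\sum_{i\in A}\big(t_i'-t^A(N_i)\big)^2\lesssim B^3\log(e+|A|).$$
Each symbol lies in $O(B)$ of the sets $A_{l,g}$, so $\sum_{l,g}|A_{l,g}|\lesssim Bs\rho^3$. By concavity of the logarithm, the sum over $l,g$ is $\lesssim sB^4$. We may therefore replace $t_i'$ by $t^A(N_i)$ in (5.3).

**Step 2: reduction to linear statistics.** Condition on the arrangement. Fix $x\in J_l$ and a nonempty $A=A_{l,g}$, and put $v_j:=2u_j^A(x)$. Since $|v_1/v_0|\le6B$, considering separately whether $|\hat u_0-v_0|\le v_0/2$ gives
$$\frac{(t^A(x)-q(x))^2}{X}\lesssim B^2\sum_{j=0}^1\min\Big\{1,\frac{(\hat u_j-v_j)^2}{v_0^2}\Big\}.\tag{5.4}$$

On $\mathcal G$ we have $\hat u_j=\sum_{i'\in\mathcal M}K_j(N_{i'}-x)$. Put $\nu:=u_0^{\mathcal M}$ and
$$\beta_j(x):=\sum_yK_j(y)\nu(x+y)-v_j,\qquad V(x):=\frac{s^2}{w^4}\sum_{y=0}^w\nu(x+y).$$
For a given $i\in A$, split $\hat u_j-v_j$ into the following parts, centring at Poisson means:

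- the bias $\beta_j$;
- the centred term of symbol $i$, which is $O(s/w^2)$;
- the centred sums $Z_1,Z_2$ over $(\mathcal M\cap G_1)\setminus\{i\}$ and $(\mathcal M\cap G_2)\setminus\{i\}$.

Lemma 2.2 gives $\Pr(N_i=x)\lesssim P_{\theta_i}(x)$ and $\mathbb E[\mathbf 1_{N_i=x}Z_{g'}^2]\lesssim P_{\theta_i}(x)V(x)$ for $g'=1,2$. Now sum over $i\in A$, using $\sum_{i\in A}P_{\theta_i}(x)=v_0/2$ and $\min\{v_0,b^2/v_0\}\le|b|$. By (5.4), the pair $(x,g)$ contributes
$$\lesssim B^2\Big(|\beta_0(x)|+|\beta_1(x)|+\frac s{w^2}+\min\Big\{v_0,\frac{V(x)}{v_0}\Big\}\Big).\tag{5.5}$$
There are $s^2$ values of $x$, so the third term sums to at most $s\rho^{1/3}$.

**Step 3: bias.** We pass from $\sum_yK_j(y)\nu(x+y)$ to $v_j$ in three moves.

First, $aP_a(x)=(x+1)P_a(x+1)$ gives $s\,u_1^{\mathcal M}(x)=(x+1)(\nu(x+1)-\nu(x))+\nu(x)$. Hence $\sum_yK_j(y)Q(y)=u_j^{\mathcal M}(x)$, where $Q$ is the polynomial interpolating $\nu(x+y)$ at $y=0,\dots,18$. If $w\le18$ there is no interpolation error. Otherwise, with $\nabla$ the forward difference, Newton's formula bounds the error at each $y\le w$ by
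$$w^{18}\sum_{y'=0}^w|\nabla^{19}\nu(x+y')|.$$
Unimodality gives $\|\nabla P_a\|_1\lesssim a^{-1/2}$. Since $P_a$ is the $19$-fold convolution of $P_{a/19}$, it follows that $\|\nabla^{19}\nu\|_1\lesssim|\mathcal M|s^{-19}$. Summed over $x$, the cost of passing to $u_j^{\mathcal M}$ is therefore
$$\lesssim(s/w)\,w^{19}\,|\mathcal M|\,s^{-19}\lesssim|\mathcal M|\rho^{-3}\lesssim s .$$

Second, replace $\mathcal M$ by $A_{l,1}\cup A_{l,2}$. This removes only terms with $|\sqrt{\theta_i}-\sqrt x|>B$. By (2.3) the total cost is $\lesssim|\mathcal M|e^{-B^2/2}\lesssim s$.

Third, the function $a\mapsto P_a(x)$ is unimodal with maximum $O(1/s)$, while $(a-x)/s$ is monotone and bounded by $6B$ on $I_l$. Hence (2.4) gives
$$\big|u_j^{A_{l,1}}(x)+u_j^{A_{l,2}}(x)-v_j\big|\lesssim B/s .\tag{5.6}$$
Altogether $\sum_x|\beta_j(x)|\lesssim Bs$.

**Step 4: variance.** For $a\in I_l$ and $0\le y\le w$, (5.1) gives $P_a(x+y)\le(a/x)^yP_a(x)\lesssim P_a(x)$. Let
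$$\omega(x):=\frac Bs+\frac1w\sum_{y=0}^w\ \sum_{i\in\mathcal M:\ \theta_i\notin I_l}P_{\theta_i}(x+y).$$
Using (5.6), we obtain
$$V(x)\lesssim\frac{s^2}{w^3}\big(v_0+\omega(x)\big)\le\frac{\rho^{1/2}}{s}\big(v_0+\omega(x)\big).$$
Whether $v_0\le\omega(x)$ or not, it follows that $\min\{v_0,V/v_0\}\lesssim\omega(x)+\rho^{1/2}/s$.

In the sum defining $\omega$ we have $|\sqrt{\theta_i}-\sqrt{x+y}|>B-1\ge B/2$. Thus $\sum_x\omega(x)\lesssim Bs+|\mathcal M|e^{-B^2/4}\lesssim Bs$.

The sum of (5.5) over the block is therefore $\lesssim B^2(Bs+s\rho^{1/2})$. This proves (5.2), and the theorem. □

# 6 Prior-Free Estimators for $0<\delta<1$

By Lemma 3.3 we may assume $n^{1/3}\le k\le nL$. For counts $x\ge L$ we keep the rule of §5. For smaller counts we estimate $T_x$ by replacing $a^\delta$ with an entire function.

There is a constant $C_\delta$ such that $a^\delta=C_\delta\int_0^\infty(1-\cos(u\sqrt a))\,u^{-1-2\delta}du$. Put $\sigma:=\sqrt L/100$ and
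$$F(a):=C_\delta\int_0^\sigma\frac{1-\cos(u\sqrt a)}{u^{1+2\delta}}\,du+C_\delta\int_\sigma^\infty\frac{du}{u^{1+2\delta}}=\sum_{j\ge0}c_ja^j .$$
Expanding the cosine gives $|c_j|\lesssim\sigma^{2j}/(2j)!$. The difference $F(a)-a^\delta$ equals $C_\delta\int_\sigma^\infty\cos(u\sqrt a)\,u^{-1-2\delta}du$. Bounding it directly for $a\le1$, and by parts for $a>1$, gives
$$|F(a)-a^\delta|\lesssim L^{-\delta}(1+a)^{-1/2}.\tag{6.1}$$
For $x<L$ define
$$\hat T_x:=\sum_{j\ge0}c_j\frac{(x+j)!}{x!}\,\Phi_{x+j},\qquad q(x):=\Big(\mathrm{clip}_{[0,(4L^2)^\delta]}\big(\hat T_x/\Phi_x\big)\Big)^{1/\delta}.$$

**Theorem 6.1** *For $0<\delta<1$, $n^{1/3}\le k\le nL$ and every orbit prior,*
$$\mathbb E\sum_id_\delta(t_i,q_i)\lesssim n^{1/3}+\min\{n,k\}^{1-\gamma}(k/L)^\gamma .\tag{6.2}$$

***Proof:*** The last term of (6.2) is at least $k/L$, so errors of that order are harmless.

*Counts $x\ge L$.* Suppose $N_i=x$. Put $\bar t_i:=\mathbb E[\theta_i|N]$ and $V_i:=\mathbb E[\Delta(\theta_i,x)|N]$. By (2.2) and (2.1), $0\le\bar t_i-t_i\lesssim V_i$. By convexity, $\Delta(\bar t_i,x)\le V_i$.

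If $V_i\le x/4$ then $\bar t_i\ge x/4$, so $\Delta(t_i,\bar t_i)\le(\bar t_i-t_i)^2/\bar t_i\lesssim V_i^2/x$. Otherwise $\Delta(t_i,\bar t_i)\lesssim V_i\le4V_i^2/x$. In both cases
$$d_\delta(t_i,q_i)\lesssim V_i^2/L+d_1(\bar t_i,q_i).$$
By (2.3), $\mathbb EV_i^2\lesssim1$. With Theorem 5.1, these counts contribute $\lesssim k/L+n^{1/3}$.

*Counts $x<L$: noise.* The binomial theorem gives $\binom{x+j}{j}\le1.01^x\,101^j$. Also $j!/(2j)!\le1/j!$. Every coefficient in $\hat T_x$ is therefore $\lesssim\exp(L/100+101\sigma^2)\le n^{1/40}$ in absolute value.

Let $Z_x:=\hat T_x-\sum_{i:N_i=x}F(\theta_i)$. This is a sum of one term for each symbol. Each term has Poisson mean zero, because $\frac{(x+j)!}{x!}P_a(x+j)=a^jP_a(x)$. Its Poisson second moment is $\lesssim n^{1/20}+(1+\theta_i^2)P_{\theta_i}(x)\lesssim n^{1/20}$. At most eight symbols are not light, and on $\mathcal G$ each of them contributes $O(n^{1/40})$. By (2.5),
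$$\mathbb E\,|Z_x|\mathbf 1_{\mathcal G}\lesssim\sqrt k\,n^{1/40}.$$

Let $\langle\cdot\rangle_x$ denote the average over the symbols with count $x$. On $\mathcal G$ these all have $\theta_i\le4L^2$. Put $a:=\langle\theta^\delta\rangle_x$, and let $b$ be $\langle F(\theta)\rangle_x$ clipped to $[0,(4L^2)^\delta]$. On that interval the map $y\mapsto y^{1/\delta}$ has Lipschitz constant $O(L^2)$. The quantity in (3.4) thus satisfies
$$\Phi_x\,d_\delta(a^{1/\delta},q(x))\lesssim\Phi_x\,\Delta(a^{1/\delta},b^{1/\delta})+L^2|Z_x| .$$
The second terms have total expectation $\lesssim L^3\sqrt k\,n^{1/40}\lesssim k/L$, since $k\ge n^{1/3}$.

*Counts $x<L$: bias.* By (6.1), $|a-b|^2\lesssim L^{-2\delta}\langle(1+\theta)^{-1}\rangle_x$.

If $\delta\ge1/2$, then $\Delta(a^{1/\delta},b^{1/\delta})\le|a-b|^{1/\delta}\lesssim1/L$. The total is $\lesssim k/L$.

If $\delta<1/2$, the mean value theorem and $a^{1/\delta}\le\langle\theta\rangle_x$ give
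$$\Delta(a^{1/\delta},b^{1/\delta})\lesssim|a-b|^{1/\delta}+|a-b|^2a^{1/\delta-2}\lesssim\frac1L+L^{-2\delta}\Lambda_x,$$
where $\Lambda_x:=\langle(1+\theta)^{-1}\rangle_x\,\langle\theta\rangle_x^{1-2\delta}$. We bound $\sum_x\Phi_x\Lambda_x$ in two ways. Dropping the first factor of $\Lambda_x$ and using Hölder's inequality gives $k^{2\delta}n^{1-2\delta}$. Alternatively, with $r_i:=(1+\theta_i)/(1+N_i)$,
$$\Lambda_x\le\langle r^{-1}\rangle_x\langle r\rangle_x\le\langle r^2+r^{-2}\rangle_x .$$
Since $r_i^{\pm2}\le(1+|\sqrt{N_i}-\sqrt{\theta_i}|)^4$, (2.3) gives $\mathbb E\sum_x\Phi_x\Lambda_x\lesssim k$. The smaller of the two bounds is $k^{2\delta}\min\{n,k\}^{1-2\delta}$, which proves (6.2). □

This completes the upper bound in Theorem 3.2.

# 7 Limits on All Learning Rules

The rule is now arbitrary. Its largest regret is at least its average regret over any random choice of orbit.

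**Theorem 7.1** *For $0<\delta\le1$, $R_\delta\gtrsim\min\{k/n,n^{-2/3}\}$. For $\delta=0$, $R_0\gtrsim\min\{1,k/n\}$.*

***Proof:*** Let $\delta>0$. Let $A\ge1$ be a constant to be chosen, and put $J:=\min\{k-1,\lfloor n^{1/3}/(2A)\rfloor\}$. For independent fair bits $\omega_j$, consider the orbit of the following vector. It has entries $(Aj+\omega_j/4)^2$ for $1\le j\le J$, one entry at least $n/2$ bringing the total to $n$, and zeros elsewhere.

The distinct square roots of the entries are at least $A/2$ apart. Let $g_i$ be the entry whose square root is nearest to $\sqrt{N_i}$. Then $\Delta(g_i,\theta_i)\le4\Delta(N_i,\theta_i)$, and $g_i=\theta_i$ unless $\Delta(N_i,\theta_i)\ge A^2/16$. By (2.3), $\mathbb E\sum_i\Delta(g_i,\theta_i)\lesssim J/A^2$.

We also have $\Delta(t_i,g_i)\lesssim\mathbb E[\Delta(\theta_i,g_i)|N]$. This follows from (2.1) and (2.2) if $\delta<1$, and from convexity if $\delta=1$. Hence $\mathbb E\sum_i\Delta(t_i,\theta_i)\le CJ/A^2$, with $C$ independent of $A$.

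Now fix the labelling and all bits except $\omega_j$. The two remaining distributions satisfy $n\sum_i\Delta(p_i,p_i')\le1/8$, so the laws of the two samples are within $1/2$ in total variation. The corresponding symbol thus has $\mathbb E\Delta(\theta_i,q_i)\ge c$ on average over $\omega_j$, with $c>0$ absolute. Averaging over all the bits,
$$\mathbb E\sum_i\Delta(t_i,q_i)\ge(c/2-C/A^2)J .$$
Take $A$ large and apply (3.3) and (2.1).

Let $\delta=0$. Suppose the rule gives positive mass to an unseen symbol on some sample. Its error is then infinite under the orbit prior of the empirical distribution of that sample, whereas the optimal error is at most $1$. So we may assume $q_i=0$ whenever $N_i=0$.

Take $k-1$ entries equal to $a:=\min\{1,n/(2k)\}$, and one entry containing the remaining mass. Every $t_i$ is at least $a$, and $d_0(t_i,0)=t_i$. Hence (3.3) is at least $a\,\mathbb E\Phi_0\ge a(k-1)/4$. □

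The remaining term comes from two environments which produce almost the same data but call for different estimates of the unseen symbols.

**Lemma 7.2** *Let $0<\delta<1$. For each integer $M\ge2$ there are random variables $U_0,U_1\in[0,M^2]$ whose first $M$ moments agree, with $\mathbb EU_0\lesssim1$ and $|\mathbb EU_0^\delta-\mathbb EU_1^\delta|\gtrsim1$.*

***Proof:*** Let $S:=\{2,3\}\cup\{1^2,\dots,M^2\}$. For a function $\varphi$, let $\Lambda\varphi$ be $\varphi(0)$ minus the value at $0$ of the polynomial interpolating $\varphi$ on $S$. Then $\Lambda$ is a signed measure on $S\cup\{0\}$, with weight $1$ at $0$. It annihilates polynomials of degree at most $M+1$.

By Lagrange's formula, its weight at $l^2$ has absolute value
$$\frac{2(M!)^2}{(M-l)!\,(M+l)!}\cdot\frac6{|(l^2-2)(l^2-3)|}\lesssim l^{-4}.$$
The weights at $2$ and $3$ are determined from the others by $\Lambda1=\Lambda y=0$, and so are bounded. Thus $\int(1+y)\,d|\Lambda|\lesssim1$.

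For $u>0$, the error in interpolating $u/(y+u)$ on $S$ is $\frac u{y+u}\prod_{v\in S}\frac{v-y}{v+u}$. Since $\sum_{v\in S}1/v<3$,
$$-\Lambda\Big(\frac y{y+u}\Big)=\prod_{v\in S}(1+u/v)^{-1}\ge e^{-3u}.$$
Now $y^\delta$ is a constant multiple of $\int_0^\infty\frac y{y+u}\,u^{\delta-1}du$. Hence $|\Lambda y^\delta|\gtrsim1$. The positive and negative parts of $\Lambda$ have equal mass, of order $1$. Normalise them to obtain the laws of $U_0$ and $U_1$. □

**Theorem 7.3** *For $0<\delta<1$ and $k\ge n^{1/3}$,*
$$nR_\delta\gtrsim\min\{n,k\}^{1-\gamma}\min\{n,k/L\}^\gamma .$$

***Proof:*** Let $M:=\lceil L\rceil$ and $\lambda:=\min\{1/(100M),\,n/(C_1k)\}$. Put $a:=\lambda$ if $\delta\ge1/2$, and $a:=\min\{1,n/(C_1k)\}$ if $\delta<1/2$. In both cases $\lambda\le a\lesssim L\lambda$.

Under hypothesis $\omega\in\{0,1\}$ draw $\xi_1,\dots,\xi_{k-1}$ independently. Each equals $a$ with probability $1/2$, and is otherwise a copy of $\lambda U_\omega$. Then $\xi_i\le L$. The mean $\mathbb E\xi_1\lesssim a$ is the same under both hypotheses. Choose the constant $C_1$ so that $\xi_k:=n-(k-1)\mathbb E\xi_1\ge n/2$. We use the orbit prior of $p:=\xi/\sum_i\xi_i$.

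Since $\operatorname{Var}\sum_i\xi_i\le nL$, with probability tending to one
$$\textstyle\sum_i\xi_i=n(1+O(n^{-1/3})).\tag{7.1}$$
All limits in this proof are uniform in $k$.

*The data do not reveal $\omega$.* Draw Poisson counts with means $2\xi_i$, and expand $P_{2\xi}(x)$ in powers of $\xi$. The terms of degree at most $M$ have equal expectations under the two hypotheses. So the two laws of one count have $\ell_1$ distance at most
$$\sum_{r>M}\frac{(4\lambda M^2)^r}{r!}\le4\lambda M^2\sum_{r\ge M}\Big(\frac e{25}\Big)^r\lesssim\lambda L^2n^{-2}.\tag{7.2}$$
As $k\lambda\lesssim n$, the joint laws are $o(1)$ apart.

By (7.1) the total count exceeds $n$ with probability tending to one. Ordering the observations at random and keeping the first $n$ then gives a sample from $p$. The two laws of $z^n$ are therefore $o(1)$ apart in total variation, and they remain so after random relabelling.

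*The ideal estimates depend on $\omega$.* Put $\phi_\omega:=\mathbb Ee^{-\xi_1}\ge1/(2e)$ and $\mu_\omega:=\mathbb E\,\xi_1^\delta e^{-\xi_1}\asymp a^\delta$. The series in (7.2) also bounds $|\phi_0-\phi_1|$. Since $y^\delta(1-e^{-y})\le y$, Lemma 7.2 gives $|\mu_0-\mu_1|\ge c\lambda^\delta-C\lambda\gtrsim\lambda^\delta$. Thus $\alpha_\omega:=(\mu_\omega/\phi_\omega)^{1/(2\delta)}\asymp\sqrt a$ satisfies
$$\Gamma:=|\alpha_0-\alpha_1|\gtrsim\sqrt a\,(\lambda/a)^\delta\gtrsim\sqrt a/L .$$

We claim that, with probability tending to one,
$$\Phi_0=(k-1)\phi_\omega\big(1+O(n^{-1/10})\big),\qquad\mathbb E[T_0|N]=(k-1)\mu_\omega\big(1+O(n^{-1/10})\big),\tag{7.3}$$
where the conditional expectation is taken under the orbit prior of $p$.

The sums $\sum_{i<k}e^{-\xi_i}$ and $\sum_{i<k}\xi_i^\delta e^{-\xi_i}$ have independent terms in $[0,1]$. Their means are $\gtrsim k\lambda\gtrsim n^{1/3}/L$. By Chebyshev's inequality their relative errors are $O(n^{-1/10})$ with probability tending to one.

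Fix a vector $\xi$ for which this and (7.1) hold. For $i<k$ we have $np_i=\xi_i(1+O(n^{-1/3}))$ and $(1-p_i)^n=e^{-\xi_i}(1+O(Ln^{-1/3}))$. Symbol $k$ is unseen with probability at most $e^{-n/3}$ and can be ignored. Hence $\Phi_0$ and $T_0$ have means as in (7.3).

The events $\{N_i=0\}$ are negatively correlated, and the terms of $\Phi_0$ and $T_0$ are at most $2L$. Each sum therefore has variance at most $2L$ times its mean, and relative mean absolute deviation $O(Ln^{-1/6})$. Their laws are unchanged by relabelling, and conditional expectation contracts the $L^1$ norm. Markov's inequality now proves (7.3).

*Conclusion.* On the event (7.3), $\Phi_0\ge(k-1)/6$, and every unseen symbol has $|\sqrt{t_i}-\alpha_\omega|\le\Gamma/8$.

Let $\mathcal B_\omega$ be the set of samples on which at least half the unseen symbols have $|\sqrt{q_i}-\alpha_\omega|\ge\Gamma/2$. Every sample lies in $\mathcal B_0\cup\mathcal B_1$. Since the two laws of the data are $o(1)$ apart, there is a hypothesis $\omega$ under which $\mathcal B_\omega$ and (7.3) hold together with probability at least $1/3$. By (3.3),
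$$nR_\delta\gtrsim k\Gamma^2\gtrsim(k\lambda)^{2\delta}(ka)^{1-2\delta}.$$
Here $k\lambda\asymp\min\{n,k/L\}$. Substituting the chosen value of $a$ gives the result. □

For $k<n^{1/3}$ the second term of (3.2) is at most the first. Theorems 7.1 and 7.3 therefore complete the proof of Theorem 3.2.

# 8 Other Invariant Divergences

Let $f:(0,\infty)\to[0,\infty)$ be convex and differentiable, and vanish exactly at $1$. Put $D_f(p,q):=\sum_iq_if(p_i/q_i)$, with boundary values defined by limits. Define $R_f(k,n)$ by (3.1), over the invariant priors whose optimal error is finite.

The next result rests on the familiar fact that the cross entropy is the only $f$-divergence always minimised by the ordinary mean; compare [Ama09].

**Theorem 8.1 (Uniqueness of the cross entropy)** *We have $\sup_kR_f(k,n)\to0$ as $n\to\infty$ if and only if $f(y)$ is a positive multiple of $y\log y-y+1$. For every other such $f$, $\inf_n\sup_kR_f(k,n)>0$.*

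***Proof:*** Sufficiency is Theorem 5.1. For the converse put $g(y):=f(y)-yf'(y)$, which is continuous. Consider two-valued random variables $U>0$ with mean $1$ and rational probabilities.

Suppose $\mathbb Eg(U)=0$ for all of them. By continuity, $g(y)/(1-y)$ then takes the same value at any two points $y_1<1<y_2$, so it is constant. Integrating $(f/y)'=-g/y^2$ gives the stated form of $f$.

Otherwise fix $U$ with $\mathbb Eg(U)\ne0$. Put $\psi_0(c):=cf(1/c)$ and $\psi_1(c):=\mathbb E\,cf(U/c)$. The convex function $\psi_0$ vanishes only at $1$, whereas $\psi_1'(1)=\mathbb Eg(U)\ne0$. Hence
$$\varepsilon:=\inf(\psi_0+\psi_1)-\inf\psi_1>0 .$$

Fix $n$ and let $k\to\infty$ through multiples of the denominator of the probabilities of $U$. Let $\Pi_0$ be concentrated on the uniform distribution. Let $\Pi_1$ be the orbit prior in which the numbers $kp_i$ have the empirical law of $U$. The optimal error is $0$ under $\Pi_0$. Constant rules show that it is at most $\inf\psi_1$ under $\Pi_1$.

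Consider a sample of $n$ distinct symbols, and a symbol $i$ not in it. Under $\Pi_0$ the sample has probability $k^{-n}$. Under $\Pi_1$ its joint probability with $\{kp_i=u\}$ is $(1+o(1))k^{-n}\Pr(U=u)$, uniformly by symmetry. Keep only these samples and symbols in (1.1). The two errors of any rule then add to at least $(1-o(1))\inf(\psi_0+\psi_1)$. Therefore $\sup_kR_f(k,n)\ge\varepsilon/2$. □

# 9 Summary and Conclusions

For distributions on a finite set, with estimates in the space of positive measures, the cost of not knowing a permutation-invariant prior has been determined for each $\delta\in[0,1]$, all $k\ge2$ and all large $n$. The result holds up to constants depending on $\delta$, which we have not tried to optimise.

| Divergence | Regret for $\sqrt n\le k\le n$ | Regret tends to zero exactly when |
|---|---|---|
| $\delta=0$ | $k/n$ | $k=o(n)$ |
| $0<\delta\le1/2$ | $k/(n\log^{2\delta}n)$ | $k=o(n\log n)$ |
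| $1/2\le\delta<1$ | $k/(n\log n)$ | $k=o(n\log n)$ |
| $\delta=1$ | $n^{-2/3}$ | always |

Three consequences may be noted.

- The rules treat all symbols alike, so their error at a fixed $p$ equals their error under its orbit prior. At every $p$ they come within the order (3.2) of the best symmetric rule designed for that $p$.
- Suppose a hyperparameter indexes invariant priors. The optimal rule, which integrates it out as advised in [ZR95, §8], is on average at least as good as ours. Its average loss relative to knowing the hyperparameter is therefore at most of order (3.2), whatever the hyperprior.
- The prior and the divergence cannot be chosen as independent assumptions. The divergence determines how much has to be known about the prior.
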